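# One-Wayness Implies Strong Pseudorandomness for Noisy k-LIN on Random Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy $k$-LIN, or sparse LPN, concerns $m$ random parity equations, each on $k$ out of $n$ variables, whose right-hand sides come from a hidden solution and are flipped with probability $\eta$. Known search-to-decision reductions use a number of equations that grows polynomially with the inverse of the distinguishing advantage. They therefore cannot establish negligible advantage.

We remove this dependence. Fix constants $k\ge3$ and $0<\eta'<\eta<1/2$, and let $Cn\log n\le m\le n^{k/2-\Omega(1)}$. Suppose an efficient test tells $\eta$-noisy instances from random ones with non-negligible advantage, when the matrix is random subject to expansion of logarithmic-size sets of rows. We show that ordinary $\eta'$-noisy instances with *the same* $k$, $n$ and $m$ can then be solved efficiently with probability $1-o(1)$. A second reduction leaves the noise rate unchanged, allows it to be as small as $1/m$, and uses $(m+n)n^{\delta}$ equations for an arbitrarily small constant $\delta>0$.

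Under the corresponding search assumptions, noisy $k$-LIN on a random expander is thus pseudorandom with negligible advantage. For constant noise and unconditioned matrices, looking for a repeated equation is an optimal efficient test up to a factor $1+o(1)$. In particular, Alekhnovich's conjectured $O(1/n)$ bound for 3-LIN is equivalent to the hardness of approximately finding the solution, when both are asserted for all $m=O(n)$ and all constant noise rates. For $m=O(n)$, exponential hardness of this search problem yields exponentially small advantage on random expanders.

## 1 Introduction

Search-to-decision reductions derive pseudorandomness from one-wayness. Cryptography asks for negligible distinguishing advantage, so such a reduction must handle every advantage $\varepsilon=1/\mathrm{poly}(n)$. Its running time may depend on $\varepsilon$, but the search problem that it solves should not. The Goldreich–Levin theorem [GL89] has this property, and so do the sample-preserving reductions for dense noisy linear equations [AIK09, MM11, BTV26]. In this work we obtain such a reduction for sparse equations.

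**Sparse equations with noise.** Let $A$ be an $m\times n$ matrix over $GF(2)$ with independent, uniformly random rows of Hamming weight $k$. An *$\eta$-noisy planted instance* is $(A,As+e)$, where $s$ is uniform and the bits of $e$ are independently equal to 1 with probability $\eta$. A *random instance* is $(A,b)$ with $b$ uniform. To *solve* a planted instance is to find $s$. When $k$ is even, all statements about finding $s$ are up to complementing every bit. Solving is conjectured to be hard for constant $\eta$ and $m\le n^{k/2-\Omega(1)}$.

Several reductions turn a distinguisher with $m$ equations and advantage $\varepsilon$ into a solver.

| Reduction | Equations used by the solver | Remarks |
|---|---|---|
| Applebaum [App13] | $O(m^3\varepsilon^{-2}\log n)$ | |
| Bogdanov, Sabin, Vasudevan [BSV19] | $O(m(m/\varepsilon)^{2/k}+n\log n)$ | success probability $\exp(-\tilde O((m/\varepsilon)^{6/k}))$ |
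| Bogdanov, Rosen, Tan [BRT25] | $O(nm)+n\cdot\mathrm{poly}(1/\varepsilon)$ | solves $(k+1)$-LIN |
| Tan, Vasudevan [TV25] | $\tilde O(mn^2/\varepsilon^2)$ | any predicate, success probability $\Omega(\varepsilon)$ |
| Theorem 2 | $\max\{m,O(n\log n)\}$ | constant noise, lowered by any constant |
| Theorem 3 | $(m+n)n^\delta$ | same noise, possibly inverse polynomial |

The first four bounds pass $n^{k/2}$, where solving becomes easy, once $\varepsilon$ falls below a fixed inverse polynomial. There is a reason for this. Two rows of $A$ coincide with probability about $\binom m2/\binom nk$, and comparing their right-hand sides gives an advantage of this order while saying nothing about $s$. Alekhnovich's conjecture [Ale11], in the form quoted in [BSV19], is that for $k=3$ and $m=O(n)$ this advantage of order $1/n$ cannot be substantially improved.

Applications that need negligible advantage therefore assume it directly, for matrices with no short linear dependencies [AIK08, DIJL23, RVV24]. An alternative is to compile a weak local generator into a strong one, which changes the construction and increases its locality [AK19]. Assumptions about expanding matrices call for care, since some expanders with quasipolynomially many rows give easy instances [BLRS26]. We show that for *random* expanders, the search assumption on ordinary random matrices is enough.

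**Definition 1.** Fix a constant $0<\delta<1/2$. A *leaf* of a collection of rows is a variable that occurs in exactly one of them. A collection of $j$ rows is *dense* if it has fewer than $\delta j$ leaves. A matrix is *$\ell$-expanding* if no collection of at most $\ell$ of its rows is dense. The *advantage on $\ell$-expanders* of a $\{0,1\}$-valued test $\mathsf D$ is
$$\Bigl|\mathrm E\bigl[(\mathsf D(A,As+e)-\mathsf D(A,b))\cdot\mathbf 1\{A\text{ is $\ell$-expanding}\}\bigr]\Bigr|.$$

### 1.1 Our results

Throughout, $k\ge3$ and $\delta$ are constants, logarithms are binary, and
$$L=\lceil\log(n/\varepsilon)\rceil .$$

**Theorem 2.** *For all constants $0<\eta'<\eta<1/2$ there is a constant $C$ with the following property. Assume*
$$L\le n/C\qquad\text{and}\qquad m\le L\,(n/L)^{k/2-\delta}.\tag{1}$$
*Suppose a test running in time $t$ has advantage $\varepsilon$ on $L$-expanders for $\eta$-noisy instances with $m$ equations. Then $\eta'$-noisy instances with $\max\{m,Cn\log n\}$ equations can be solved with probability $1-o(1)$ in time $t\cdot(n/\varepsilon)^C$. From $\max\{m,Cn\}$ equations, a vector that agrees with $s$ in 99% of its bits can be found with the same guarantees.*

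The solver is uniform, uses the test as a black box, and receives an ordinary random matrix. Condition (1) reaches, up to $\delta$ in the exponent, the density $L(n/L)^{k/2}$ near which solvers running in time $n^{O(L)}$ exist unconditionally [BHLM25].

The second reduction keeps the noise rate and covers the inverse polynomial noise that is common in applications.

**Theorem 3.** *There are constants $c,C>0$ with the following property. Assume $m\le n^{k/2-2\delta}$, $L\le n^c$ and $1/m\le\eta\le1/2-\delta$. Suppose a test running in time $t$ has advantage $\varepsilon$ on $L$-expanders for $\eta$-noisy instances with $m$ equations. Then $\eta$-noisy instances with $(m+n)n^\delta$ equations can be solved with probability $1-o(1)$ in time $t\cdot(n/\varepsilon)^C$.*

**Consequences.** Call a task *hard* if no polynomial-time algorithm accomplishes it with probability $1/2$ for infinitely many $n$. Call $(m,\eta)$ *search-hard* if at least one of the three tasks in the conclusions of Theorems 2 and 3 is hard, with noise rates as permitted by that theorem.

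**Corollary 4.** *Let $m\le n^{k/2-2\delta}$, let $(m,\eta)$ be search-hard, and let $\omega(1)\le\ell\le n^{\delta/k}$. Then $A$ is $\ell$-expanding with probability $1-o(1)$, and conditioned on this event every polynomial-time test has negligible advantage. For $m=O(n)$ and $\ell=\lceil\log n\rceil$, the conditioned matrix can be sampled in expected polynomial time.*

**Corollary 5.** *Let $2\le m\le n^{k/2-2\delta}$, let $\eta$ be constant, and let $(m,\eta)$ be search-hard. On unconditioned matrices, every polynomial-time test has advantage at most*
$$(1+o(1))\cdot\frac{(1-2\eta)^2}{2}\cdot\binom m2\Big/\binom nk ,$$
*and the collision test attains this bound. For $k=3$ the following are equivalent.*

1. *For all constant $0<\eta<1/2$ and all $m=O(n)$, every polynomial-time test has advantage $O(1/n)$.*
2. *For all constant $0<\eta<1/2$ and all $m=O(n)$, finding 99% of the bits of $s$ is hard.*

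**Corollary 6.** *Let $\eta'<\eta$ and $C$ be as in Theorem 2, and let $Cn\le m=O(n)$. Suppose that finding 99% of the bits of $s$ from $m$ equations at noise $\eta'$, with probability $1/2$, requires time $2^{\Omega(n)}$. Then for every small enough constant $c>0$ and $\ell=\lceil cn\rceil$, tests running in time $2^\ell$ have advantage below $n2^{-\ell}$ on $\ell$-expanders at noise $\eta$.*

The closest analogues of Corollary 5 concern other problems. Hirahara and Shimizu [HS24] and Nagda and Raghavendra [NR25] bound the optimal advantage for planted clique, and Nagda and Wein [NW26] do so for the spiked Wigner model. For sparse LPN, Aggarwal, Gupta and Li [AGL26] amplify the success probability of solvers.

### 1.2 Techniques for preserving the number of equations

Repeating a test on independent data costs $\mathrm{poly}(1/\varepsilon)$ copies of the data. In contrast, the expected output of a randomized procedure on *fixed* data can be computed to any inverse polynomial precision at no cost in equations. So we look for a function of the data, however small in magnitude, in which signal and noise are comparable.

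**The swap test.** We mix the real equations with a small constant fraction of *fake* ones, whose right-hand sides are random. We then measure how a function $H$ responds when we flip the fake equations that contain variable 1. We repeat the measurement after exchanging the names of variables 1 and $v$ in the real equations only.

Consider a Fourier monomial of $H$ in which variable 1 meets only fake equations. Its contribution to the second measurement is typically its contribution to the first, multiplied by $(-1)^{s_1+s_v}$. If such monomials carry a constant fraction of the response, the $n$ measurements have constant correlation with the solution. Tan and Vasudevan [TV25] also extract parities $s_1+s_v$ by operating on a pair of variables, through a hybrid argument.

**A dichotomy.** Expansion supplies many variables that meet just one equation of a monomial. The difficulty is that a monomial may depend on whether an equation is *present* without depending on its right-hand side, and all the leaves may lie in such equations. There are two cases.

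If the test has almost no weight on monomials that involve $L$ or more right-hand sides, we erase the dependence on presence. The operator that does so is not a channel, but it is an analytic continuation of channels that we can simulate.

Otherwise we filter out the monomials with few right-hand sides. In those that remain, a constant fraction of the equations enter through their right-hand sides, and a peeling argument leads from them to useful variables.

Both cases begin by applying noise to damp high degrees, an idea used for amplification in [NR25, NW26]. Our extrapolation is in the spirit of lossy population recovery [MS13]. As in [NW26], the success probability is finally raised by running on many correlated copies of the input.

### 1.3 Techniques for preserving the noise rate

A linear number of fake equations changes the noise rate, so Theorem 3 plants only $O(L/\log n)$ of them. We use them to estimate a single Fourier coefficient of the test, averaging over subsamples of a larger instance. At the right degree, this estimate is concentrated. Its sign then depends on a few bits of the solution, and a hybrid argument isolates one of those bits. This carries out, in a different form, the suggestion in [BSV19] to make a predictor regular so that its training data can be reused.

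### 1.4 Organization

Section 2 replaces the test by a function on a product space. Sections 3 and 4 prove Theorems 2 and 3. Section 5 proves the corollaries.

## 2 From Distinguishers to Functions of Tables

Write $\Delta=n/L$. In Sections 2–4 we assume (1), which also follows from the hypotheses of Theorem 3 when $c$ is small and $n$ is large. Implicit constants depend only on $k$ and $\delta$, and in Section 3 also on $\eta,\eta'$. The constant lower bound on $\Delta$ is chosen after all the others.

Let $\mathcal R$ be the set of $k$-subsets of $[n]$, which we call rows, and let $p=m/|\mathcal R|=O(n^{-k/2})$.

### 2.1 Counting dense collections

Let $\mu_j$ be $m^j/j!$ times the probability that $j$ independent random rows form a dense collection. This quantity bounds the expected number of dense $j$-collections in $A$. It also bounds the sum of $p^j$ over all dense $j$-subsets of $\mathcal R$.

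**Lemma 7.** *For $j\le n/2k$, $\;\mu_j\le\bigl(O(m/j)\cdot(j/n)^{(k-\delta)/2}\bigr)^j$.*

*Proof.* A dense collection covers fewer than $(k+\delta)j/2$ variables. Reveal its $kj$ variable occurrences one at a time. More than $(k-\delta)j/2$ of them repeat an earlier variable, and each does so with conditional probability at most $2kj/n$. There are at most $2^{kj}$ choices for the positions of the repeats. ∎

By (1), the base in Lemma 7 is $O((j/L)^{(k-\delta)/2-1}\Delta^{-\delta/2})$. Hence, for $\Delta$ large,
$$\mu_j\le\Delta^{-\delta j/4}\qquad\text{for all }j\le O(L).\tag{2}$$
Set $d=\lceil100kL/(\delta\log\Delta)\rceil$. Then $2\le d\le L$ and
$$\sum_{d<j\le L}\mu_j\le2^{-25kL}.\tag{3}$$
Since $m/d\le\Delta^{O(1)}$, exhaustive search checks $d$-expansion in time $\Delta^{O(d)}=2^{O(L)}$.

### 2.2 Tables

From now on bits are written as signs. For $s\in\{-1,1\}^n$ and a set $a$ of variables, let $s_a=\prod_{v\in a}s_v$.

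A *table* is a vector $x\in\{-1,0,1\}^{\mathcal R}$, where $x_a=0$ means that equation $a$ is absent. Permutations of $[n]$ act on tables by renaming variables. Sign vectors act by $(x\cdot s)_a=x_as_a$. We write $\iota_v$ for the sign vector that is $-1$ only at $v$.

Let $\nu_{p,\rho}$ be the distribution that gives $\pm1$ probability $p(1\pm\rho)/2$ and gives 0 probability $1-p$. We use the same symbol for tables with independent entries of this law. A *planted table* of density $p$ and bias $\rho$ is $e\cdot s$ with $e\sim\nu_{p,\rho}$.

An $\eta$-noisy instance yields a planted table of any density $q=o(1)$ and bias $1-2\eta$. Read a Poisson number of equations, with mean $-|\mathcal R|\ln(1-q)=(1+o(1))q|\mathcal R|$, and record the first right-hand side seen for each row. Adding noise then gives any smaller nonnegative bias.

Put $\sigma=\sqrt{1-\rho^2}$. The functions
$$1,\qquad u(x)=\frac{|x|-p}{\sqrt{p(1-p)}},\qquad\chi(x)=\frac{x-\rho|x|}{\sigma\sqrt p}$$
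form an orthonormal basis under $\nu_{p,\rho}$. Their parameters will always be those of the space under discussion. A function of tables expands as
$$f=\sum_{S\cap I=\varnothing}\hat f(S,I)\,\chi_Su_I ,$$
where subscripts denote products over sets of rows. The *support* of a term is $S\cup I$, and $f_J$ is the sum of the terms with support $J$.

For a function $g$ of one entry let $\partial g=(g(1)-g(-1))/2$. A direct calculation gives
$$\mathrm E[g\chi]=\sigma\sqrt p\;\partial g.\tag{4}$$
We write $\partial_S$ for $\partial$ applied in every entry of $S$.

**Definition 8.** A function of one or more tables is *symmetric* if it is unchanged when the same permutation or sign vector is applied to all its arguments. It is *feasible* if it is the expected output of an algorithm that runs in time $t\,2^{O(L)}$ and outputs numbers of magnitude $2^{O(L)}$.

By sampling, a feasible function can be evaluated at any input to any precision $2^{-O(L)}$, with error probability $2^{-n}$, in time $t\,2^{O(L)}$.

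### 2.3 The starting function

**Lemma 9.** *Suppose $\mathsf D$ has advantage $\varepsilon$ on $L$-expanders. There is a symmetric feasible function $f$ with values in $[0,1]$, and a multiple $\rho\in[0,1-2\eta]$ of $2^{-3kL}$, such that:*

1. *$f(x)=0$ whenever the rows present in $x$ include a dense set of size at most $d$;*
2. *$|\mathrm E_{\nu_{p,\rho}}[\partial_af]|\ge2^{-2kL}$ for every row $a$.*

*Proof.* Let $f(x)=0$ unless exactly $m$ rows are present and they form a $d$-expanding matrix. In that case apply a random permutation and a random sign vector to $x$, list the equations in random order, and let $f(x)$ be the probability that $\mathsf D$ accepts. This function is symmetric and feasible and satisfies item 1.

Let $g(\rho)=\mathrm E_{\nu_{p,\rho}}[f]$. By (3), $\mathsf D$ has advantage at least $\varepsilon/2$ on $d$-expanders. The number of rows present is binomial with mode $m$, so it equals $m$ with probability at least $n^{-k}$. Given this, the rows are uniform subject to being distinct, and $d$-expansion implies distinctness. Therefore $|g(1-2\eta)-g(0)|\ge\varepsilon/2n^k$.

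By symmetry $g'(\rho)=m\,\mathrm E[\partial_af]$. So for some $\rho$ we have $|\mathrm E[\partial_af]|\ge\varepsilon/2mn^k\ge2\cdot2^{-2kL}$. This expectation is $m$-Lipschitz in $\rho$, so we may round $\rho$ down to a multiple of $2^{-3kL}$. ∎

### 2.4 Correcting an approximate solution

The *overlap* of $\hat s$ with $s$ is $|\langle s,\hat s\rangle|/n$. Both reductions end with the standard voting step [BQ12, BSV19].

**Lemma 10.** *Let the noise rate be bounded away from $1/2$ and let $\gamma\ge n^{-1/2k}$. Given a list of $N$ vectors, one of which has overlap at least $\gamma$ with $s$, and $O(\gamma^{-2k}(\log N+n\log n))$ fresh equations, one can find $s$ with probability $1-o(1)$ in time $\mathrm{poly}(N,n)$. For constant $\gamma$, $O(\log N+n)$ fresh equations suffice to find 99% of its bits.*

*Proof.* Let $\rho$ be the bias and let $\alpha=\langle s,\hat s\rangle/n$. For a fresh equation $(a,b)$ we have $\mathrm E[b\hat s_a]=\rho(\alpha^k+O(1/n))$. Use $O(\gamma^{-2k}\log(Nn))$ equations to pick the candidate whose empirical average is largest in absolute value. By Hoeffding's inequality it has $|\alpha|\ge\gamma/2$ with probability $1-o(1)$.

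Each of $M$ further equations gives every variable $v\in a$ the vote $b\,\hat s_{a\setminus v}$. This vote has mean $s_v\rho(\alpha^{k-1}+O(1/n))$. By Bernstein's inequality, the majority at $v$ differs from $\mathrm{sign}(\alpha)^{k-1}s_v$ with probability $\exp(-\Omega(M\gamma^{2k-2}/n))$. A union bound proves the first claim.

For the second, take $M=O(n)$ so that this probability is at most $1/200$. Changing one equation affects at most $2k$ majorities, so the number of errors is concentrated. ∎

## 3 A Sample-Preserving Reduction

In this section we prove Theorem 2. Choose a rational $\theta<1$ with $\theta^4(1-2\eta')\ge1-2\eta$, and set
$$\kappa=1-\theta,\qquad\lambda=(1+\theta)/2 .$$
The bias of Lemma 9 will be divided by $\theta$ at most four times. All biases are thus at most $1-2\eta'$, and $\sigma=\Omega(1)$ throughout.

**Channels.** For $\theta\le y\le1$, the channel $C_y$ acts independently on each entry of a table of density $p$. It keeps the entry with probability $\theta$, multiplies it by a uniform sign with probability $y-\theta$, and replaces it by a sample of $\nu_{p,0}$ with probability $1-y$. It takes $\nu_{p,\rho/\theta}$ to $\nu_{p,\rho}$ and commutes with permutations and sign vectors. We write $C_yg(x)$ for the expectation of $g$ on the output of the channel given input $x$.

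**Fake equations.** Let $q=\theta p/(1-\kappa p)$. Given a *real* table $z$ and a *fake* table $\omega$, their *overlay* $z\vee\omega$ equals $\omega_a$ where $\omega_a\ne0$ and equals $z_a$ elsewhere. If $z\sim\nu_{q,\rho/\theta}$ and $\omega\sim\nu_{\kappa p,0}$ are independent, then $z\vee\omega\sim\nu_{p,\rho}$.

A function $H(z,\omega)$ on such a space expands in orthonormal monomials $M$. At every row, a monomial has a $z$-factor and an $\omega$-factor, each from $\{1,u,\chi\}$. Its support $J(M)$ is the set of rows with a nonconstant factor. A row is *real* in $M$ if its $z$-factor is nonconstant, and *signed* if its $\omega$-factor is $\chi$. Let $T(M)$ be the set of signed rows.

**Definition 11.** A variable is *odd* in $M$ if it lies in an odd number of signed rows. It is *exposed* if it is odd and lies in no real row. Let $H^{\rm odd}$ be the part of $H$ on monomials in which variable 1 is odd. Given $r$, let $H^{\rm ex}$ be the part on monomials in which variable 1 is exposed and $|J(M)|\le r$. We call $H$ *revealing* if for some $r=O(L)$ and $c=\Omega(1)$,
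$$\|H^{\rm ex}\|\ge c\,\|H^{\rm odd}\|\qquad\text{and}\qquad\|H^{\rm ex}\|\ge2^{-O(L)}.$$

Norms are $L^2$ norms. If $H$ is invariant under permutations, then
$$\begin{aligned}n\|H^{\rm odd}\|^2&=\sum_M\hat H(M)^2\,\#\{\text{odd variables of }M\},\\ n\|H^{\rm ex}\|^2&=\sum_{|J(M)|\le r}\hat H(M)^2\,\#\{\text{exposed variables of }M\}.\end{aligned}\tag{5}$$

The reduction has three steps. We construct a revealing function, use it to approximate the solution with small probability, and amplify that probability.

**Lemma 12.** *From the $f$ and $\rho$ of Lemma 9 one can construct two symmetric feasible functions $H(z,\omega)$, for real tables of bias $\rho/\theta^3$ and $\rho/\theta^2$ respectively, at least one of which is revealing.*

**Lemma 13.** *Let $H$ be symmetric, feasible and revealing for real tables of bias $\rho_*$. There is an algorithm running in time $t\,2^{O(L)}$ that, for every $s$, given $e\cdot s$ with $e\sim\nu_{q,\rho_*}$, outputs a vector of overlap $\Omega(1)$ with probability $2^{-O(L)}$.*

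**Lemma 14.** *Let $h$ take values in $[0,1]$ and have mean $2^{-O(L)}$ or more under $\nu_{q,\rho_*}$, where $0\le\rho_*\le\theta$. Let $C_\theta$ be the channel for density $q$. Then $C_\theta h(e)\ge2^{-O(L)}$ with probability at least $1-1/n$ over $e\sim\nu_{q,\rho_*/\theta}$.*

*Proof of Theorem 2.* Form a planted table of density $q$ and bias $1-2\eta'$. Since $q|\mathcal R|=(\theta+o(1))m$, this takes at most $\lambda m+n$ equations with probability $1-o(1)$.

Using this one table, do the following for each of the $2^{O(L)}$ values of $\rho$ and for both functions of Lemma 12. Add noise to lower the bias to $\rho_*/\theta$. Then, $2^{O(L)}$ times independently, pass the table through $C_\theta$ and run the algorithm of Lemma 13. Collect all outputs in a list.

For the right $\rho$ and the revealing function, apply Lemma 14 with $h(e)$ equal to the success probability of that algorithm on input $e\cdot s$. It follows that with probability $1-o(1)$ the list contains a vector of constant overlap.

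The list has size $2^{O(L)}=2^{O(n)}$. So Lemma 10 finishes with $O(n\log n)$ more equations, or with $O(n)$ for 99% of the bits. As $\lambda<1$ is a constant, the totals are at most $\max\{m,Cn\log n\}$ and $\max\{m,Cn\}$. ∎

### 3.1 Two properties of noise: Proof of Lemma 14

Let $N_\lambda$ keep each entry with probability $\lambda$ and resample it from $\nu_{p,\rho}$ otherwise. Let $C'$ keep each entry with probability $\theta/\lambda$ and replace it by a sample of $\nu_{p,-\rho}$ otherwise. Then $C'$ takes $\nu_{p,\rho/\theta}$ to $\nu_{p,\rho}$. Since $\nu_{p,0}=\frac12(\nu_{p,\rho}+\nu_{p,-\rho})$, the channel $C_\theta$ is $C'$ followed by $N_\lambda$. As operators on functions,
$$C_\theta=C'N_\lambda .\tag{6}$$
This factorization holds at every density and is used only in the analysis.

The operator $C'$ is a contraction and maps mean-zero functions of an entry to mean-zero functions. So (6) gives a first property, which is that $C_\theta$ damps large supports:
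$$\|(C_\theta g)_J\|\le\lambda^{|J|}\|g_J\|.\tag{7}$$

The second property is Lemma 14. We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [MOS13]: on any finite product probability space, if $h\ge0$, $\beta<\alpha<1$ and $\lambda\le(1-\alpha)/(1-\beta)$, then $\|N_\lambda h\|_\beta\ge\|h\|_\alpha$.

*Proof of Lemma 14.* Take $\alpha=-\beta=(1-\lambda)/(1+\lambda)$. By (6), Jensen's inequality and reverse hypercontractivity,
$$\mathrm E[(C_\theta h)^{-\alpha}]\le\mathrm E[(N_\lambda h)^{-\alpha}]\le1/\mathrm E[h^\alpha]\le1/\mathrm E[h].$$
By Markov's inequality, $C_\theta h\ge(\mathrm E[h]/n)^{1/\alpha}$ except with probability $1/n$. ∎

### 3.2 From revealing functions to approximate solutions: Proof of Lemma 13

Let $\pi_v$ be the transposition of variables 1 and $v$. Let $[\![\cdot]\!]$ denote truncation to $[-1,1]$. Since fake tables are unbiased, a sign vector applied to $\omega$ multiplies each monomial by the product of its signs over the odd variables. In particular
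$$H^{\rm odd}(z,\omega)=\tfrac12\bigl(H(z,\omega)-H(z,\omega\cdot\iota_1)\bigr).$$
So $H^{\rm odd}$ is feasible, and it is unchanged when the same sign vector is applied to both arguments.

**Swap test**, on input $z$:

1. Sample a fake table $\omega\sim\nu_{\kappa p,0}$.
2. For every $v\in[n]$, estimate $Y_v=H^{\rm odd}(\pi_vz,\omega)$ to precision $2^{-O(L)}$.
3. Scale the estimates to a vector $\tilde Y$ with $\frac1n\sum_v\tilde Y_v^2=1$.
4. Output independent signs $\hat s_v$ with means $[\![\gamma\tilde Y_v]\!]$, where $\gamma=c/4$.

*Proof of Lemma 13.* Let $z=e\cdot s$ and $\xi=\omega\cdot s$. Then $(e,\xi)\sim\nu_{q,\rho_*}\times\nu_{\kappa p,0}$. Let $s^{v}$ be the coordinatewise product of $s$ and $\pi_vs$. For $v\ne1$ it equals $s_1s_v$ in positions 1 and $v$, and equals 1 elsewhere. Applying the sign vector $\pi_vs$ to both arguments gives
$$Y_v=(U_vH^{\rm odd})(e,\xi),\qquad\text{where }(U_vG)(e,\xi)=G(\pi_ve,\ \xi\cdot s^v).$$
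The operator $U_v$ is a unitary involution, and $U_1$ is the identity.

Let $M$ be a monomial of $H^{\rm ex}$ whose support avoids $v$. Its real rows contain neither 1 nor $v$, variable 1 is odd, and $v$ is not. Hence $U_vM=s_1s_vM$. Each monomial of $H^{\rm ex}$ meets at most $kr$ variables, so
$$\frac1n\sum_v\|s_1s_vU_vH^{\rm ex}-H^{\rm ex}\|^2\le\frac{4kr}n\|H^{\rm ex}\|^2.$$
Put $Z=\frac1n\sum_vs_1s_vY_v$. Since $r/n=O(1/\Delta)$, we may assume $2\sqrt{kr/n}\le c/2$. Then
$$\begin{aligned}\langle Z,H^{\rm ex}\rangle&=\frac1n\sum_v\langle H^{\rm odd},s_1s_vU_vH^{\rm ex}\rangle\\&\ge\|H^{\rm ex}\|^2-\frac c2\|H^{\rm odd}\|\,\|H^{\rm ex}\|\ \ge\ \frac12\|H^{\rm ex}\|^2 .\end{aligned}$$
Thus $\mathrm E[Z^2]\ge\|H^{\rm ex}\|^2/4$. Also $\mathrm E[Y_v^2]=\|H^{\rm odd}\|^2\le\|H^{\rm ex}\|^2/c^2$ for every $v$. Therefore
$$\mathrm E\Bigl[Z^2-\frac{c^2}{8n}\sum_vY_v^2\Bigr]\ge\frac18\|H^{\rm ex}\|^2 .$$

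The bracketed quantity is at most $2^{O(L)}$, so it exceeds $\|H^{\rm ex}\|^2/16$ with probability $2^{-O(L)}$. In that event $|Z|\ge2^{-O(L)}$, and sufficiently precise estimates satisfy $|\langle s,\tilde Y\rangle|\ge\gamma n$.

Since $|[\![x]\!]-x|\le x^2/4$, the mean of $\langle s,\hat s\rangle/n$ is then at least $3\gamma^2/4$ in absolute value. By Hoeffding's inequality the overlap is at least $\gamma^2/2$ with probability $1-o(1)$. ∎

### 3.3 Constructing a revealing function: Proof of Lemma 12

Let $F=C_\theta f$, viewed as a function on $\nu_{p,\rho_1}$ with $\rho_1=\rho/\theta$. Split its expansion as $F=F^{<L}+F^{\ge L}$ according to whether $|S|<L$ or $|S|\ge L$. Lemma 12 follows from two claims. In each, the function constructed is symmetric and feasible whether or not the hypothesis holds.

**Claim 15.** *There is a constant $B$ such that if $\|F^{\ge L}\|\le2^{-BL}$, then one can construct a revealing function for real tables of bias $\rho/\theta^3$.*

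**Claim 16.** *For every constant $B$, if $\|F^{\ge L}\|>2^{-BL}$, then one can construct a revealing function for real tables of bias $\rho/\theta^2$.*

Both use the following properties of overlays. For a function $g$ of one entry, let $Og(z,\omega)=g(z\vee\omega)$. The map $O$ is an isometry and preserves means.

**Fact 17.** *(a) The part of $Og$ that is odd in $\omega$ equals $\omega\,\partial g$. It does not depend on $z$, and its squared norm is $\kappa p(\partial g)^2$.*

*(b) If $\mathrm E[g]=0$, then $\|\mathrm E[Og\mid\omega]\|^2\ge(\kappa/4)\|g\|^2$.*

*Proof.* Part (a) is immediate. In (b), the left side is at least $\kappa p(g(1)^2+g(-1)^2)/2$. The condition $\mathrm E[g]=0$ gives
$$\|g\|^2\le\frac p{1-p}\,\mathrm E[g^2\mid x\ne0]\le2p\,(g(1)^2+g(-1)^2).\qquad∎$$

#### Few right-hand sides: Proof of Claim 15

Let
$$w=\frac{x-p\rho}{\sqrt p}=\sigma\chi+\rho\sqrt{1-p}\;u,$$
where $\rho$ stands for the bias of the space on which $w$ is defined. This function has mean zero and $1/2\le\|w\|^2\le1$. The channels act by
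$$C_y1=1,\qquad C_yu=yu,\qquad C_yw=\theta w .$$
These formulas define $C_y$ for every complex $y$, as a map from functions on $\nu_{p,\rho_1}$ to functions on $\nu_{p,\rho_1/\theta}$. The operator $C_0$ removes all factors $u$. We reach it by extrapolation.

**Fact 18.** *For every $h\ge1$ there are explicit $y_1,\dots,y_h\in[\theta,\lambda]$ and reals $a_1,\dots,a_h$ with $\sum|a_i|\le2^{O(h)}$, such that every polynomial $\varphi$ with values in a complex Hilbert space satisfies*
$$\Bigl\|\varphi(0)-\sum_ia_i\varphi(y_i)\Bigr\|\le\lambda^h\max_{|y|=1}\|\varphi(y)\|.$$

*Proof.* Let $y_i=\theta+i(\lambda-\theta)/h$ and $\mathcal B(y)=\prod_i(y_i-y)/(1-y_iy)$. Then $|\mathcal B|=1$ on the unit circle and $0<\mathcal B(0)\le\lambda^h$. By the residue theorem,
$$\frac1{2\pi\mathrm i}\oint_{|y|=1}\frac{\mathcal B(0)\varphi(y)}{y\,\mathcal B(y)}\,dy=\varphi(0)-\sum_ia_i\varphi(y_i),\qquad a_i=-\frac{\mathcal B(0)}{y_i\mathcal B'(y_i)}.$$
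This gives the error bound. The bound on the coefficients follows from
$$|\mathcal B'(y_i)|\ge\prod_{j\ne i}|y_i-y_j|=\Bigl(\frac{\lambda-\theta}h\Bigr)^{h-1}(i-1)!\,(h-i)!\ge2^{-O(h)}.\qquad∎$$

*Proof of Claim 15.* We first approximate $F_*=C_0F^{<L}$ by a feasible function, and then show that the overlay of $F_*$ is revealing.

For $|y|\le1$ we have $\|C_yu\|\le1$ and $\|C_y\chi\|^2\le b$, where $b=4/(1-\rho_1^2)$. By Cauchy–Schwarz and (7), for every support $J$,
$$\|C_yF_J^{<L}\|^2\le\|F_J\|^2\sum_{i<L}\binom{|J|}ib^i\le\lambda^{2|J|}\|f_J\|^2\Bigl(\frac b{1-\lambda}\Bigr)^L(2-\lambda)^{|J|}.$$
The operator $C_y$ preserves supports, and $\lambda^2(2-\lambda)\le1$. Summing over $J$ gives $\|C_yF^{<L}\|\le2^{O(L)}$ on the unit disc.

Apply Fact 18 to $\varphi(y)=C_yF^{<L}$, with $h=O(L)$ large enough that the error is at most $2^{-4kL}$. Define
$$\tilde F=\sum_ia_iC_{y_i}F,\qquad H(z,\omega)=\tilde F(z\vee\omega).$$
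The $C_{y_i}$ are channels, so they are contractions and $H$ is symmetric and feasible. Choose $B$ so that $2^{-BL}\sum|a_i|\le2^{-4kL}$. Under the hypothesis of the claim,
$$\|H-H_*\|\le2\cdot2^{-4kL},\qquad\text{where }H_*(z,\omega)=F_*(z\vee\omega).\tag{8}$$

We have $C_0\chi=\theta w/\sqrt{1-\rho_1^2}$, and $\partial(C_\theta g)=\theta\,\partial g$ for a function $g$ of one entry. Together with (4), these give
$$F_*=\sum_{|S|<L}c_Sw_S,\qquad c_S=(\theta^2\sqrt p)^{|S|}\,\mathrm E_{\nu_{p,\rho}}[\partial_Sf],$$
with $\rho$ as in Lemma 9. The terms have distinct supports and are orthogonal. Let
$$\Sigma=\sum_{|S|<L}|S|\,c_S^2\|w_S\|^2 .$$
By item 2 of Lemma 9, the singletons alone give $\Sigma\ge\frac12\theta^42^{-4kL}$.

By item 1, $c_S=0$ when $S$ is dense and $|S|\le d$. In general $c_S^2\le p^{|S|}$. So by (3), dense sets contribute at most $L2^{-25kL}\le\Sigma/2$ to $\Sigma$.

Every other $S$ has at least $\delta|S|$ leaves. Let $v$ be a leaf, lying in the row $a\in S$. Since $\partial w=1/\sqrt p$, Fact 17(a) shows that $a$ is signed and not real on at least a $\kappa$ fraction of the squared norm of $w_S(z\vee\omega)$. On these monomials $v$ is exposed. Taking $r=L$ in (5), we obtain
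$$n\|H_*^{\rm ex}\|^2\ge\kappa\delta\Sigma/2,\qquad n\|H_*^{\rm odd}\|^2\le k\Sigma .$$

Thus $H_*$ is revealing and $\|H_*^{\rm ex}\|\ge2^{-3kL}$. The odd and exposed parts are orthogonal projections, so by (8) $H$ is revealing as well. ∎

#### Many right-hand sides: Proof of Claim 16

*Proof of Claim 16.* Let $G(z,\omega)=F(z\vee\omega)$. The *weight* of a set of monomials is the sum of their squared coefficients.

*Step 1: Filtering.* Let $\Pi$ be the projection onto functions of one pair $(z,\omega)$ that are odd in $\omega$. By Fact 17(a) and (4), $O^*\Pi O$ is $\tau$ times the projection onto $\chi$, where $\tau=\kappa/(1-\rho_1^2)\in[\kappa,1]$. So both $O^*\Pi O$ and $O^*(1-\Pi)O$ are diagonal in the basis $1,u,\chi$. The weight of $G$ on monomials with $T(M)=T$ is therefore
$$\sum_{S\supseteq T,\ I}\hat F(S,I)^2\,\tau^{|T|}(1-\tau)^{|S|-|T|}.$$
It follows that $G$ has weight at least $\kappa^L2^{-2BL}$ on monomials with $|T(M)|\ge L$.

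Let $R$ rerandomize the sign of each fake equation independently with probability $1/L$. For a small constant $\beta>0$ chosen below, define
$$H=(1-(1-\beta)R)^L\,G .$$
Expanding the power shows that $H$ is symmetric and feasible. Its coefficients are $\hat H(M)=\phi(|T(M)|)\,\hat G(M)$, where
$$\phi(j)=\bigl(1-(1-\beta)(1-1/L)^j\bigr)^L\le1 .$$
The base is increasing in $j$, is at least $\beta$, and grows by at most $1/L$ per step. Hence
$$\phi(j)\le(2\beta)^L\ \ (j\le\beta L),\qquad\phi(j)\ge2^{-L}\ \ (j\ge L),\qquad1\le\frac{\phi(j+1)}{\phi(j)}\le3^{1/\beta}.\tag{9}$$
In particular $\|H\|^2\ge2^{-B'L}$ for a constant $B'$ that does not depend on $\beta$.

*Step 2: Typical monomials.* We discard three classes of monomials, each of weight at most $\|H\|^2/8$ in $H$.

The first class has $|T(M)|\le\beta L$. Its weight is at most $(2\beta)^{2L}$. We fix $\beta$ so that this is at most $2^{-B'L}/8$.

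The second class has $|J(M)|>r$. By (7) its weight is at most $\lambda^{2r}$. We fix $r=O(L)$ so that $n\lambda^{2r}\le2^{-B'L}/8$. By (5), this choice also gives
$$n\|H^{\rm odd}\|^2\le(kr+1)\|H\|^2 .\tag{10}$$

The third class has $|J(M)|\le r$, and $J(M)$ contains a dense set $J_0$ with $|J_0|\ge\beta L/2$. For fixed $J_0$ the weight is at most
$$\sum_{J\supseteq J_0}\|F_J\|^2=\Bigl\|\prod_{a\in J_0}(1-\mathrm E_a)F\Bigr\|^2\le(4p)^{|J_0|},$$
where $\mathrm E_a$ averages over entry $a$. To see the inequality, replace $F$ by $F-F|_{x_a=0}$ for each $a\in J_0$ in turn. This leaves the projection unchanged. The resulting function is bounded by $2^{|J_0|}$ and vanishes unless all rows of $J_0$ are present. By (2), the third class has weight at most $\sum_{j\ge\beta L/2}(4\Delta^{-\delta/4})^j$, which is at most $2^{-B'L}/8$ for $\Delta$ large.

Call the remaining monomials *typical*. They have weight at least $\|H\|^2/2$.

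*Step 3: Peeling.* Let $\Gamma=\lceil4kr/(\delta\beta L)\rceil=O(1)$. Given a set $J$ of at most $r$ rows, call a variable *light* if it lies in at most $\Gamma$ rows of $J$. At most $kr/\Gamma\le\delta\beta L/4$ variables are not light.

Peel $J$ in rounds. Each round removes every row that contains a light leaf of the set of rows still remaining.

Suppose $J$ is the support of a typical monomial. While at least $\beta L/2$ rows remain, they have at least $\delta\beta L/4$ light leaves, so the round removes at least $\delta\beta L/4k\ge r/\Gamma$ rows. After $\Gamma$ rounds, therefore, fewer than $\beta L/2$ rows remain, and at least $\beta L/2$ signed rows have been removed. Define
$$Q_i=\sum_{|J(M)|\le r}\hat H(M)^2\,\#\{a\in T(M):a\text{ is removed from }J(M)\text{ within $i$ rounds}\}.$$
Then $Q_0=0$ and $Q_\Gamma\ge\beta L\|H\|^2/4$. We claim that
$$Q_i\le O(1)\cdot\bigl(n\|H^{\rm ex}\|^2+kQ_{i-1}\bigr).\tag{11}$$

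Fix $J$ and a row $a$ that is removed within $i$ rounds. Let $v(a)$ be a light leaf responsible for its removal. Let $E$ be the set of other rows of $J$ that contain $v(a)$. Then $|E|<\Gamma$, and all rows of $E$ were removed in earlier rounds than $a$. In particular, distinct rows $a$ have distinct variables $v(a)$.

Consider the monomials with support $J$ in which $a$ is signed. By Fact 17(a), $a$ is not real in any of them that has a nonzero coefficient. Fix their factors outside $E$. The corresponding part of $G$, as a function of the entries in $E$, is $O^{\otimes E}g$ for some $g$ that has mean zero in every entry.

Fact 17(b) is an inequality between positive quadratic forms, so it tensorizes. Thus at least a $(\kappa/4)^\Gamma$ fraction of the weight of this part lies on monomials in which no row of $E$ is real. Within this part $|T(M)|$ varies by at most $\Gamma$. So by (9) the same statement holds for $H$, with fraction $(\kappa/4)^\Gamma9^{-\Gamma/\beta}=\Omega(1)$.

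Up to a constant factor, we may therefore count in $Q_i$ only the pairs $(M,a)$ for which $v(a)$ lies in no real row. For such a pair there are two possibilities.

- If $v(a)$ is odd, it is exposed. By (5), these pairs contribute at most $n\|H^{\rm ex}\|^2$.
- If $v(a)$ is not odd, it lies in another signed row $a'$, which was removed within $i-1$ rounds. Each $a'$ arises from at most $k$ rows $a$, since $v(a)\in a'$. These pairs contribute at most $kQ_{i-1}$.

This proves (11). Iterating it $\Gamma$ times gives $n\|H^{\rm ex}\|^2=\Omega(L)\cdot\|H\|^2$. Together with (10) and $\|H\|^2\ge2^{-B'L}$, this shows that $H$ is revealing. ∎

## 4 A Noise-Preserving Reduction

In this section we prove Theorem 3. Let $f$ and $\rho$ be as in Lemma 9 and let $\Lambda=n^{\delta/4}$. Here $d=O(L/\log n)=O(n^c)$, and we take $c$ small in terms of $k$ and $\delta$.

For disjoint sets of rows $S,I$, define a function $X_{S,I}$ of tables of density $\Lambda^2p$ as follows. Given $x$, keep each equation independently with probability $\Lambda^{-2}$. Then overwrite the entries in $S\cup I$ by independent samples of $\nu_{p,\rho}$. Call the result $x'$, and let
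$$X_{S,I}(x)=\mathrm E[f(x')\,\chi_S(x')\,u_I(x')].$$
We have $\sigma^2\ge2\eta\ge2/m$, so $|\chi|,|u|\le n^{O(1)}$. Hence $X_{S,I}$ is feasible when $|S|+|I|\le d$. Its mean under $\nu_{\Lambda^2p,\rho}$ is $\hat f(S,I)$.

**Lemma 19.** *There are $S\ne\varnothing$ and $I$ with $|S|+|I|\le d$ such that the rows of $S\cup I$ are linearly independent over $GF(2)$ and*
$$\hat f(S,I)^2\ge100\operatorname{Var}[X_{S,I}]+2^{-O(L)}.$$

*Proof of Theorem 3.* Take $S,I$ from Lemma 19 and let $X=X_{S,I}$. Let $V$ be the set of variables in $S\cup I$, so that $|V|\le kd$. By Chebyshev's inequality, $X$ is within $|\hat f(S,I)|/2$ of its mean with probability at least $0.96$. So for a suitable sign and scale, the function $P=[\![\pm2^{O(L)}X]\!]$ has mean at least $0.92$. Let $\psi(s)=\mathrm E[P(e\cdot s)]$ for $e\sim\nu_{\Lambda^2p,\rho}$.

By the symmetry of $f$, applying $s$ to the input of $X$ has the same effect as applying $s$ to the overwritten entries inside $f$. So $\psi(s)$ depends only on $(s_a)_{a\in S\cup I}$, and hence only on $s|_V$.

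By linear independence, some $s^*$ has $s^*_a=-1$ on one row of $S$ and $s^*_a=1$ on all other rows of $S\cup I$. Equation (4) gives $X(x\cdot s^*)=-X(x)$. Thus $\psi(\mathbf 1)\ge0.92$ and $\psi(s^*)\le-0.92$. Changing one variable of $V$ at a time, we find $s^0$ and $v\in V$ with
$$\gamma:=\tfrac12\bigl(\psi(s^0)-\psi(s^0\iota_v)\bigr)\ge1/2kd .$$

Now suppose we have a planted table and know its solution $s$ on $V\setminus v$. Apply a sign vector that is $-1$ only within $V\setminus v$, to obtain a table $z$ whose solution agrees with $s^0$ there. For $v'\notin V\setminus v$, let $\pi$ exchange $v$ and $v'$, and put
$$Y_{v'}=\tfrac12\bigl(P(\pi z)-P((\pi z)\cdot\iota_v)\bigr).$$
Then $\mathrm E[Y_{v'}]=\gamma\,s^0_v\,s_{v'}$. Put $Y_{v'}=0$ on $V\setminus v$.

Estimate the $Y_{v'}$ to precision $1/n$ and output random signs $\hat s_{v'}$ with these means. Then $|\mathrm E\langle s,\hat s\rangle|\ge\gamma n/2$, so the overlap is at least $\gamma/4$ with probability at least $\gamma/4$. Among $O(d\log n)$ independent tables, one succeeds with probability $1-o(1)$.

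The solver tries all $2^{O(L)}$ choices of $\rho,S,I,v,s^0|_V,s|_V$ and the sign, on the same tables. It then applies Lemma 10 to the list of outputs. The number of equations used is
$$O(d\log n)\cdot(\Lambda^2m+n)+O\bigl(d^{2k}(L+n\log n)\bigr)\le(m+n)n^\delta .\qquad∎$$

### 4.1 Finding a concentrated coefficient: Proof of Lemma 19

Call $|S|+|I|$ the *level* of the pair $(S,I)$. All pairs below have $S\ne\varnothing$. Let $W_j$ be the sum of $\hat f(S,I)^2$ over such pairs at level $j$. By (4) and Lemma 9, $W_1\ge m\sigma^22^{-4kL}\ge2^{-4kL}$.

Choose $j\ge1$ to maximize $W_j\Lambda^{-j}$. Since $W_j\le1$, we have $\Lambda^{j-1}\le2^{4kL}$, and so $j\le d$. Moreover
$$W_j\ge2^{-4kL},\qquad W_{j+i}\le\Lambda^iW_j,\qquad W_{j-i}\le W_j .\tag{12}$$

*The variances are small.* Subsampling maps each of $\chi$ and $u$ to a multiple of the corresponding basis function at density $\Lambda^2p$, with coefficient at most $1/\Lambda$. So $\operatorname{Var}[X_{S,I}]$ is at most the sum of $\Lambda^{-2i}\hat f(S',I')^2$ over the pairs with $S'\supseteq S$ and $I'\supseteq I$ that have $i\ge1$ additional rows.

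A pair at level $j+i$ extends at most $\binom{j+i}i\le(j+1)^i$ pairs at level $j$. By (12),
$$\sum_{\text{level }j}\operatorname{Var}[X_{S,I}]\le\sum_{i\ge1}\Bigl(\frac{j+1}{\Lambda^2}\Bigr)^iW_{j+i}=o(W_j).\tag{13}$$

*Dependent sets have small weight.* Let $(S,I)$ be at level $j$, and suppose a nonempty set $E\subseteq S\cup I$ sums to zero. Then $E$ has no leaves, so $f$ vanishes when all its rows are present. Since $\chi(0)=0$,
$$\mathrm E\Bigl[f\,\chi_S\,u_{I\setminus E}\prod_{a\in E\cap I}|x_a|\Bigr]=0 .$$
The function $|x|$ is proportional to $u+\sqrt{p/(1-p)}$. Expanding the product gives
$$\hat f(S,I)=-\sum_{\varnothing\ne T\subseteq E\cap I}\Bigl(\frac p{1-p}\Bigr)^{|T|/2}\hat f(S,I\setminus T).$$
By Cauchy–Schwarz and $\sum_Tj^{-|T|}\le3$,
$$\hat f(S,I)^2\le3\sum_{\varnothing\ne T\subseteq E\cap I}(2jp)^{|T|}\hat f(S,I\setminus T)^2 .\tag{14}$$
In each term, every leaf of $T$ also occurs in $S\cup(I\setminus T)$.

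Fix a pair $(S,I')$ at level $j-i$. Consider the sets $T$ of $i$ rows whose leaves all occur in $S\cup I'$. Reveal the $ki$ variable occurrences of $T$ in order. At least half of them repeat a variable of $S\cup I'$ or an earlier occurrence. As in Lemma 7, the sum of $p^i$ over these sets is at most $(2^km(2kj/n)^{k/2})^i$.

Summing (14) and using $m\le n^{k/2-2\delta}$ and (12), we find that the dependent pairs at level $j$ have total weight at most
$$3\sum_{1\le i<j}\bigl(O(j^{k/2+1})\,n^{-2\delta}\bigr)^iW_{j-i}=o(W_j).\tag{15}$$

By (13) and (15), the sum of $\hat f(S,I)^2-100\operatorname{Var}[X_{S,I}]$ over the independent pairs at level $j$ is at least $W_j/2$. There are at most $(2n^k)^j=2^{O(L)}$ such pairs, so one of them satisfies the lemma. ∎

## 5 Bounds on the Distinguishing Advantage

### 5.1 Proof of Corollary 4

For $m\le n^{k/2-2\delta}$ and $j\le n^{\delta/k}$, Lemma 7 gives $\mu_j\le n^{-\delta j}$. So $A$ is $\ell$-expanding with probability $1-o(1)$.

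Suppose a polynomial-time test has advantage $2\varepsilon=n^{-O(1)}$ on $\ell$-expanders for infinitely many $n$. Then $L=\Theta(\log n)$. The events that $A$ is $\ell$-expanding and that it is $L$-expanding differ with probability $n^{-\omega(1)}$. So the test has advantage $\varepsilon$ on $L$-expanders, and Theorem 2 or Theorem 3 contradicts search-hardness.

For sampling, call two rows adjacent if they share a variable. A minimal dense collection is connected, because leaves add up over components. When $m=O(n)$, the expected number of connected collections of $j$ rows is at most
$$\binom mj\,j^{j-2}(k^2/n)^{j-1}\le n\cdot2^{O(j)}.$$
Those with $j\le\lceil\log n\rceil$ can therefore be enumerated in expected polynomial time, and rejection sampling applies. ∎

### 5.2 Proof of Corollary 5

Let $\zeta=\binom m2/\binom nk$, $\rho=1-2\eta$ and $\ell=\lceil\log n\rceil$. A single row is never dense, and two rows are dense only if they are equal. By Lemma 7,
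$$\sum_{3\le j\le\ell}\mu_j=O\bigl((mn^{-(k-\delta)/2})^3\bigr)=o(\zeta).$$
The expected number of pairs of collisions is also $o(\zeta)$. So the indicator that $A$ is not $\ell$-expanding differs from the number of collisions by $o(\zeta)$ in $L^1$.

By Corollary 4, expanding matrices contribute negligibly to the advantage. Hence the advantage of a polynomial-time test is $\zeta\alpha+o(\zeta)$, where $\alpha$ is its advantage when a uniformly chosen pair of rows $i<i'$ is conditioned to be equal.

Describe such an instance by the $m-1$ equations other than $i'$, together with the sign $g=b_ib_{i'}$. In a random instance, $g$ is uniform and independent of the rest. In a planted instance, $g$ has mean $\rho^2$. Given $g$, the other $m-1$ equations form a planted instance in which equation $i$ has some bias $\rho_g\in[0,1]$ in place of $\rho$.

For fixed $g$, the acceptance probability is an affine function of the bias of equation $i$. At bias $\rho$ and at bias 0, the input can be generated from an ordinary planted instance. By Corollary 4, the acceptance probability at both points is within $o(1)$ of its value on random equations. As $\rho$ is a positive constant, the same holds at bias $\rho_g$.

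So $\alpha$ is at most $o(1)$ plus the statistical distance between the two laws of $g$, which is $\rho^2/2$. The test that accepts when some equation appears twice with the same right-hand side attains this value.

For $k=3$, take $\delta=1/5$. The bound just proved shows that item 2 implies item 1. Conversely, a vector that is 99% correct can be checked against $n$ fresh equations. An algorithm that finds one therefore gives a test with constant advantage. ∎

### 5.3 Proof of Corollary 6

Take $\varepsilon=n2^{-\ell}$, so that $L=\ell$. Since $k/2-\delta>1$ and $m=O(n)$, condition (1) holds for every small enough $c$. A test with running time $2^\ell$ and advantage $\varepsilon$ would give, by Theorem 2, an algorithm that finds 99% of the bits in time $2^{(C+1)\ell}$. For small $c$ this contradicts the assumption. ∎

## 6 Open Questions

Theorem 2 preserves the number of equations and Theorem 3 preserves the noise rate. Can a polynomial-time reduction preserve both? The constants in Section 3 deteriorate as $\eta'$ approaches $\eta$, because the proof relies on a linear number of fake equations.

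Both reductions use the invariance of $k$-LIN under flipping variables. Does one-wayness of Goldreich's function on random hypergraphs imply negligible advantage on random expanders, for an arbitrary predicate and with no change in the predicate?

For $m=n^{1+\Omega(1)}$, the direct way to sample the matrices of Corollary 4 takes time $n^{O(\ell)}$, which is slightly superpolynomial. Applebaum and Kachlon [AK19] sample expanders in polynomial time with negligible error, but from a different distribution. Can pseudorandomness for their matrices be based on the same search assumption?
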